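\documentclass[12pt]{amsart}
\usepackage{fullpage,amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\C}{{\mathbb C}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}

\title{How entangled can a determinant be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Let $N=n^p$ and $k=pN$. Identifying each of the $N$ factors of the normalized determinant tensor isometrically with $(\C^n)^{\otimes p}$ gives a unit tensor in $(\C^n)^{\otimes k}$. Derksen and Makam use the same identification in every factor. For fixed $n$, the geometric entanglement then falls short of $k\log_2(n)$ by an amount of order $k/\log(k)$. We let the identifications vary. For fixed $n$ and independent Haar random identifications, the shortfall is $(1+o(1))\sqrt{(n-1)k/2}\,\log_2(k)$ with probability tending to $1$. For every choice of isometric identifications, it is at least $c\sqrt{(n-1)k}$, where $c>0$ is an absolute constant.
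\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $T\in(\C^n)^{\otimes k}$ be a tensor of euclidean norm $1$, with $n\geq2$. Its {\em spectral norm} $\|T\|_\sigma$ is the largest value of $|\langle T,v_1\otimes\dots\otimes v_k\rangle|$ over unit vectors $v_1,\dots,v_k$, and its {\em geometric entanglement} is $E(T)=-2\log_2\|T\|_\sigma$. One always has $E(T)\leq(k-1)\log_2(n)$, see \cite[Proposition~1.4]{DM}. For fixed $n$, most tensors come within $O(\log(k))$ of this bound \cite{GFE,DM}.

To obtain a concrete tensor with large entanglement, Derksen and Makam \cite[Proposition~1.9]{DM} start from
$$
{\rm det}_N=\sum_{\pi\in S_N}\operatorname{sgn}(\pi)\,e_{\pi(1)}\otimes\dots\otimes e_{\pi(N)}\in(\C^N)^{\otimes N},\qquad N=n^p,
$$
and split each factor $\C^N$ into $p$ copies of $\C^n$. Determinant states were studied earlier by Bravyi \cite{Bra}. The splitting involves a choice, and nothing forces us to make the same choice in all $N$ factors. We ask how much entanglement can be gained from this freedom.

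\begin{definition}
Let $N=n^p$ and $k=pN$. Let $U=(U_1,\dots,U_N)$ be a tuple of unitary maps $U_i:(\C^n)^{\otimes p}\to\C^N$. The {\em twisted determinant} and its {\em deficit} are
$$
T_U=\frac{1}{\sqrt{N!}}\,(U_1^{-1}\otimes\dots\otimes U_N^{-1})\,{\rm det}_N\in(\C^n)^{\otimes k},
\qquad \Delta(U)=k\log_2(n)-E(T_U).
$$
\end{definition}

Write $X$ for the set of pure unit tensors in $(\C^n)^{\otimes p}$. Since $n^k=N^N$, we have
\begin{equation}\label{eq:maxdet}
\max_{x_i\in U_iX}|\det(x_1,\dots,x_N)|^2=2^{\Delta(U)}\,\frac{N!}{N^N}.
\end{equation}
The number $N!/N^N$ is the mean of $|\det|^2$, familiar from the Dvoretzky--Rogers lemma, see \cite{FNZ}. The general bound on $E$ and Hadamard's inequality give
\begin{equation}\label{eq:trivial}
\log_2(n)\leq\Delta(U)\leq\log_2(N^N/N!).
\end{equation}
The right inequality is an equality when all $U_i$ coincide. So the tensor of \cite{DM} has the {\em least} entanglement among all twisted determinants, and for fixed $n$ its deficit has order $k/\log(k)$. We know of no earlier bounds on $\Delta(U)$ beyond (\ref{eq:trivial}).

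\subsection{General identifications}
Our first result is an obstruction that applies to every choice of $U$.

\begin{theorem}\label{thm:all}
There is an absolute constant $c>0$ such that for all $n\geq2$, all $p\geq1$ and every tuple $U$ of unitary maps,
$$
E(T_U)\leq k\log_2(n)-c\sqrt{(n-1)k}.
$$
\end{theorem}

The square root has the following source. A pure tensor can be moved in $(n-1)k$ independent directions. From the $j$-th derivative of the determinant along these directions we extract a minor that depends on only $O(j^2)$ linear forms. If $j^2$ is much smaller than $(n-1)k$, concentrating the motion on these forms gains a factor exponential in $j$.

Theorem~\ref{thm:all} is sharp up to one logarithm, for all $n$ and $p$.

\begin{proposition}\label{prop:exists}
For all $n\geq2$ and $p\geq1$, there is a tuple $U$ of unitary maps with
$$
E(T_U)\geq k\log_2(n)-\tfrac32\sqrt{(n-1)k}\,\log_2(N+1).
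$$
\end{proposition}

\begin{corollary}
For fixed $n$ and $p\to\infty$, we have $\max_UE(T_U)=k\log_2(n)-k^{1/2+o(1)}$.
\end{corollary}

\subsection{Random identifications}
For most $U$, we can determine the deficit asymptotically.

\begin{theorem}\label{thm:random}
Fix $n\geq2$, and let $U_1,\dots,U_N$ be independent and Haar distributed. As $p\to\infty$, we have with probability tending to $1$ that
$$
E(T_U)=k\log_2(n)-(1+o(1))\sqrt{\frac{(n-1)k}{2}}\,\log_2(k).
$$
\end{theorem}

In particular, a random twisted determinant on $k$ qubits has deficit close to $\sqrt{k/2}\,\log_2(k)$.

Let us compare this with other structured families. Ghosh, Hangleiter and Helsen \cite{GHH} proved a lower bound $k-O(\sqrt k\log(k))$ for the entanglement of random graph states. Low \cite{Low} proved a lower bound $k-O(\log(k))$ for qubit states drawn from designs of sufficiently high polynomial order. Dartois and Radpay \cite{DR} study random antisymmetric tensors whose factors are not split. The lower bound on $E(T_U)$ in Theorem~\ref{thm:random} is a short application of a known moment inequality \cite{Bar,DMc}. The main work in this paper lies in the two upper bounds.

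Our identifications are random, so they do not answer the request for explicit tensors in \cite[Problem~1.8]{DM}. We also do not know whether a random choice is optimal.

\begin{problem}
For fixed $n$, does $\min_U\Delta(U)$ have order $\sqrt k\log(k)$?
\end{problem}

\section{Preliminaries}

Throughout, we put
$$
q=(n-1)p,\qquad d=qN=(n-1)k,\qquad \Gamma=\Delta(U)\ln(2).
$$
Since $q<N$, we have $d<N^2$. We write $[N]=\{1,\dots,N\}$ and $(a)_l=a(a+1)\cdots(a+l-1)$. Inner products are linear in the first argument, projections are orthogonal, and $\|x_1\wedge\dots\wedge x_l\|^2$ is the Gram determinant of $x_1,\dots,x_l$. A standard Gaussian vector in $\C^N$ has density $\pi^{-N}e^{-\|g\|^2}$.

Let $\mu$ be the law of $v_1\otimes\dots\otimes v_p\in X$ for independent uniform unit vectors $v_a$, and let $\mu_i$ be its image under $U_i$. Every projection $P$ on $\C^N$ satisfies
\begin{equation}\label{eq:iso}
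\int\|Px\|^2\,d\mu_i(x)=\frac{\operatorname{rank}(P)}N.
\end{equation}

\begin{definition}
Given vectors $x_i\in U_iX$ and a set $I\subseteq[N]$, let $P_I$ be the projection onto $\{x_i\mid i\in I\}^\perp$, and let
$$
\rho_I=\frac{N^{|I|}(N-|I|)!}{N!}\,\Big\|\bigwedge_{i\in I}x_i\Big\|^2.
$$
\end{definition}

We have $\rho_\emptyset=1$, and for $i\notin I$,
\begin{equation}\label{eq:step}
\rho_{I\cup\{i\}}=\rho_I\cdot\frac{N}{N-|I|}\,\|P_Ix_i\|^2.
\end{equation}

\begin{lemma}\label{lem:rho}
The integral of $\rho_{[N]}$ with respect to $\prod_{i\notin I}\mu_i$ is $\rho_I$. In particular, $\rho_I\leq e^\Gamma$.
\end{lemma}

\begin{proof}
Apply (\ref{eq:iso}) and (\ref{eq:step}) repeatedly. By (\ref{eq:maxdet}), the maximum of $\rho_{[N]}$ is $e^\Gamma$.
\end{proof}

The next two propositions are used only in Section~\ref{sec:random}. For $0\leq\beta\leq1$, a {\em $\beta$-pair} is a pair $(g,g')$ with $g'=\sqrt{1-\beta}\,g+\sqrt\beta\,h$, where $g,h$ are independent standard Gaussian vectors in $\C^N$. For $\beta>0$, let $\kappa_\beta(s)$ be the density of $s=1-|\langle g,g'\rangle|^2/(\|g\|^2\|g'\|^2)$.

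\begin{proposition}\label{prop:angle}
If $N\geq7$ and $0<s\leq1$, then $\int_{s/4}^1\kappa_\beta(s)\,d\beta\geq\frac12$.
\end{proposition}

\begin{proof}
A $\beta$-pair has density
$$
\pi^{-2N}\beta^{-N}\exp\Big(-\big(\|g\|^2+\|g'\|^2-2\sqrt{1-\beta}\operatorname{Re}\langle g,g'\rangle\big)/\beta\Big).
$$
For two independent uniform lines, $s$ has density $(N-1)s^{N-2}$. Averaging over the phase of $g'$ and integrating over the two lengths therefore gives
$$
\kappa_\beta(s)=(N-1)s^{N-2}\beta^N\sum_{l\geq0}\frac{(N)_l^2}{l!^2}(1-\beta)^l(1-s)^l.
$$
Now use $\int_0^1\beta^{a-1}(1-\beta)^ld\beta=l!/(a)_{l+1}$ and $\sum_l(a)_l(1-s)^l/l!=s^{-a}$, together with
$$
\frac{(N)_l^2}{(N+1)_{l+1}}\geq\frac{(N-2)_l}{N+1},\qquad \frac{(N)_l^2}{(N)_{l+1}}\leq\frac{(N-1)_l}{N-1}.
$$
We obtain $\int_0^1\kappa_\beta(s)\,d\beta\geq\frac{N-1}{N+1}\geq\frac34$ and $\int_0^1\kappa_\beta(s)\beta^{-1}d\beta\leq 1/s$. By the second bound, the range $\beta<s/4$ contributes at most $\frac14$ to the first integral.
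\end{proof}

\begin{proposition}\label{prop:overlap}
Let $N\geq3$, $1\leq j\leq N/2$ and $r=N-j$. For $i\in[r]$, let $(g_i,g_i')$ be independent $\beta_i$-pairs, and suppose that $B=\sum_i\beta_i\geq j$. Let $P$ and $P'$ be the projections onto $\{g_1,\dots,g_r\}^\perp$ and $\{g'_1,\dots,g'_r\}^\perp$. Then for all $z>0$,
$$
\PP\big(\tr(PP')>z\big)\leq N^{3j^2}e^{-z(B-j)}.
$$
\end{proposition}

\begin{proof}
The event is open, so by Fatou's lemma we may assume that all $\beta_i$ are positive. Write $G=(g_1,\dots,g_r)$ and $\vol(G)=\|g_1\wedge\dots\wedge g_r\|$. The complex Blaschke--Petkantschin formula (see \cite{For}) states that there is a constant $b=b(N,r)$ with
$$
\int_{(\C^N)^r}\varphi(G)\,dG=b\int\!\!\int_{Q^r}\varphi(G)\vol(G)^{2j}\,dG\,dQ
$$
for all measurable $\varphi\geq0$. Here $dQ$ is the invariant probability measure on $r$-dimensional subspaces. Let $M_t=\prod_{l=1}^r(l)_t$ be the mean of $|\det|^{2t}$ for a standard Gaussian $r\times r$ matrix. Taking $\varphi$ to be the Gaussian density shows that $b=\pi^{jr}/M_j$.

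Fix projections $P,P'$ of rank $j$, and let $\lambda_1,\dots,\lambda_j$ be the eigenvalues of $PP'P$ on the range of $P$. The vector $(Pg_i,P'g_i')$ has density $\pi^{-2j}\prod_a(1-(1-\beta_i)\lambda_a)^{-1}$ at the origin. Apply the formula to both $G$ and $G'$. Relative to two independent uniform projections, our random pair then has density
$$
\frac{\EE\big[\vol(G)^{2j}\vol(G')^{2j}\ \big|\ PG=0,\ P'G'=0\big]}{M_j^2}\ \prod_{i=1}^r\prod_{a=1}^j\frac1{1-(1-\beta_i)\lambda_a}
$$
at the point $(P,P')$.

Under the conditioning, the $g_i$ are independent centered Gaussian vectors in $\ker P$ with covariance at most the identity. Since $\vol^{4j}$ is convex in each column, the conditional mean of $\vol(G)^{4j}$ is at most $M_{2j}$. The same holds for $G'$. By Cauchy--Schwarz, the first factor is at most
$$
M_{2j}/M_j^2\leq\prod_{l=1}^r(1+j/l)^j=\binom Nj^j\leq N^{j^2}.
$$
Since $1-(1-\beta)\lambda\geq(1-\lambda)^{1-\beta}$, the double product is at most $\prod_a(1-\lambda_a)^{B-r}$.

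For independent uniform projections, the $\lambda_a$ have the Jacobi density (see \cite{Col}), proportional to $V(\lambda)^2\prod_a(1-\lambda_a)^{N-2j}$ on $[0,1]^j$, where $V$ is the Vandermonde determinant. As $(B-r)+(N-2j)=B-j\geq0$ and $\tr(PP')=\sum_a\lambda_a$, we get
$$
\PP\big(\tr(PP')>z\big)\leq N^{j^2}e^{-z(B-j)}\,\frac{\int V(\lambda)^2\,d\lambda}{\int V(\lambda)^2\prod_a(1-\lambda_a)^{N-2j}\,d\lambda}.
$$
Restricting the lower integral to $[0,1/N]^j$ bounds the quotient by $e^jN^{j^2}\leq N^{2j^2}$.
\end{proof}

\section{Main results}

\subsection{Upper bounds on entanglement}
We prove Theorem~\ref{thm:all}. Fix $U$ and put $j=\lceil\Gamma\rceil$. By (\ref{eq:trivial}) we have $1\leq j\leq2\Gamma$, so it suffices to show that $d=O(j^2)$. Let $K\geq2$ be a large absolute integer constant, to be fixed in the proof of Lemma~\ref{lem:base}. Since $d<N^2$, we may assume that $4Kj\leq N$. The letters $c,C$ denote positive absolute constants that may change from line to line.

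A {\em frame} for the index $i\in[N]$ is a list of $p$ orthonormal bases of $\C^n$. Taking the tensor product of their first vectors and applying $U_i$ gives a vector $x_i\in U_iX$. Replacing one of the $p$ factors by another vector of its basis gives $q$ further vectors $x_{i,1},\dots,x_{i,q}$, which are tangent to $U_iX$ at $x_i$. We also write $\mu_i$ for Haar measure on these frames. Under $\mu_i$, the vector $\alpha x_i+\alpha'x_{i,b}$ has the same law as $x_i$ whenever $|\alpha|^2+|\alpha'|^2=1$.

For $I\subseteq[N]$, consider pairs $(S,b)$ with $S\subseteq I$, $|S|=j$ and $b:S\to[q]$. Call such a pair {\em good} if
\begin{equation}\label{eq:good}
\Big\|\bigwedge_{i\in S}P_Ix_{i,b(i)}\Big\|^2\geq\Big(\frac jN\Big)^j\qquad\text{and}\qquad\rho_{I\setminus S}\geq32^{-j}.
\end{equation}

\begin{lemma}\label{lem:base}
There are frames, an integer $J$ with $Kj\leq J<2Kj$, and a set $I$ of size $r=N-J$, such that $\rho_I\geq32^{-j}$ and at least $16^{-j}\binom rjq^j$ pairs are good.
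\end{lemma}

\begin{proof}
Draw the frames from the probability measure $\rho_{[N]}\prod_i\mu_i$. This is a form of volume sampling \cite{DRVW}. By Lemma~\ref{lem:rho}, the frames indexed by any set $I$ have density $\rho_I$. Hence
\begin{equation}\label{eq:small}
\PP(\rho_I<\delta)\leq\delta\qquad\text{for all }\delta>0.
\end{equation}

Independently of the frames, draw a uniform set $I$ of size $r=N-J$ and a uniform $i\in I$. Given the frames indexed by $I\setminus\{i\}$, the $i$-th frame has density $f(x_i)$ with respect to $\mu_i$, where $f(x)=\frac N{J+1}\|P_{I\setminus\{i\}}x\|^2$. Put $H_r=\EE\ln\rho_I$. Then $H_0=0$, $H_N\leq\Gamma\leq j$, and
$$
H_r-H_{r-1}=\EE\int f\ln f\,d\mu_i\geq0.
$$
So we can choose $J$ with $Kj\leq J<2Kj$ for which this increment is at most $1/K$. Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\EE\int|f-1|\,d\mu_i\leq\sqrt{2/K}.
\end{equation}

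Now draw distinct $i_1,\dots,i_{2j}\in I$ and $b_1,\dots,b_{2j}\in[q]$ uniformly, and put $z_l=x_{i_l,b_l}$. Call $l$ {\em successful} if the squared distance from $z_l$ to the span of $\{x_i\mid i\in I\}\cup\{z_1,\dots,z_{l-1}\}$ is at least $j/N$. We claim that each $l$ is successful with probability at least $\frac34$.

Write $i=i_l$, and let $R$ be the projection onto the orthogonal complement of
$$
\{x_{i'}\mid i'\in I\setminus\{i\}\}\cup\{z_1,\dots,z_{l-1}\}.
$$
It depends only on the chosen indices and on the frames indexed by $I\setminus\{i\}$. The function $\tilde f(x)=\frac N{J+1}\|Rx\|^2$ satisfies $\tilde f\leq f$, and $\int(f-\tilde f)\,d\mu_i\leq2/K$ by (\ref{eq:iso}). Thus $\EE\int|\tilde f-1|\,d\mu_i=O(K^{-1/2})$.

Let $G$ be $\frac N{J+1}$ times the Gram matrix of $Rx_i$ and $Rz_l$. By polarization, the entries of $G-{\rm Id}$ are fixed linear combinations of the values of $\tilde f-1$ at
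$$
x_i,\qquad z_l,\qquad (x_i+z_l)/\sqrt2,\qquad (x_i+\sqrt{-1}\,z_l)/\sqrt2.
$$
If the $i$-th frame were drawn from $\mu_i$, each of these four vectors would have law $\mu_i$. By Markov's inequality, we would then have $\|G-{\rm Id}\|\leq\frac12$ with probability $1-O(K^{-1/2})$. By (\ref{eq:pinsker}), the same is true for the actual distribution. Fix $K$ so that this probability is at least $\frac34$. When $\|G-{\rm Id}\|\leq\frac12$, we have $\|R(z_l-\alpha x_i)\|^2\geq\frac{J+1}{2N}\geq\frac jN$ for all $\alpha\in\C$. This proves the claim.

By Markov's inequality, at least $j$ indices are successful with probability at least $\frac12$. In that case a uniform $j$-subset of $[2j]$ consists of successful indices with probability at least $4^{-j}$. Such a subset gives a pair $(S,b)$ that satisfies the first inequality in (\ref{eq:good}), by Gram--Schmidt. The pair obtained from a uniform $j$-subset is uniformly distributed and independent of the frames. Using (\ref{eq:small}) for $I$ and $I\setminus S$, we see that the pair is good and $\rho_I\geq32^{-j}$ with probability at least
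$$
\tfrac12\,4^{-j}-2\cdot32^{-j}\geq16^{-j}.
$$
The lemma follows by averaging.
\end{proof}

Fix such frames and such a set $I$, and note that $r\geq N/2$. Let $Q$ be the span of $\{x_i\mid i\in I\}$, and let $\xi_i\in Q$ be the dual basis, so that $\langle x_i,\xi_{i'}\rangle=\delta_{ii'}$. By Jacobi's formula for the minors of an inverse matrix, every $S\subseteq I$ of size $l$ satisfies
\begin{equation}\label{eq:dual}
\rho_I\Big\|\bigwedge_{i\in S}\xi_i\Big\|^2=\rho_{I\setminus S}\,\frac{N^l}{(J+1)_l}.
\end{equation}
The next lemma says that a single $j$-dimensional subspace of $Q$ sees these volumes, up to a factor $C^j$.

\begin{lemma}\label{lem:subspace}
There are orthonormal vectors $y_1,\dots,y_j\in Q$ such that the determinants $D_S=\det(\langle y_a,\xi_i\rangle)_{a\in[j],\,i\in S}$ satisfy
$$
\rho_I\sum_{(S,b)\ {\rm good}}|D_S|^2\geq\Big(\frac{c\,qN^2}{j^2}\Big)^j.
$$
\end{lemma}

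\begin{proof}
Let $\tau_1\geq\dots\geq\tau_r$ be the eigenvalues of $(j/N)^2\sum_{i\in I}\xi_i\xi_i^*$ on $Q$, with orthonormal eigenvectors $\eta_1,\dots,\eta_r$. For $A\subseteq[r]$ of size $j$, put
$$
D_{A,S}=\det(\langle\eta_a,\xi_i\rangle)_{a\in A,\,i\in S},\qquad
m_A=\Big(\frac{j^2}{qN^2}\Big)^j\rho_I\sum_{(S,b)\ {\rm good}}|D_{A,S}|^2.
$$
We need a set $A$ with $m_A\geq c^j$. By Cauchy--Binet,
$$
\sum_A|D_{A,S}|^2=\Big\|\bigwedge_{i\in S}\xi_i\Big\|^2,\qquad \sum_S|D_{A,S}|^2=\Big(\frac Nj\Big)^{2j}\prod_{a\in A}\tau_a.
$$
Combine the first identity with (\ref{eq:dual}) and Lemma~\ref{lem:base}, and the second with $\rho_I\leq e^j$. This gives
\begin{equation}\label{eq:mA}
\sum_Am_A\geq\Big(\frac jN\Big)^{2j}512^{-j}\binom rj\Big(\frac N{J+j}\Big)^j\geq c^j,\qquad m_A\leq e^j\prod_{a\in A}\tau_a.
\end{equation}

The eigenvalues decay quickly. Indeed, (\ref{eq:dual}) and Lemma~\ref{lem:rho} give, for every $l\in[r]$,
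$$
\tau_1\cdots\tau_l\leq\Big(\frac jN\Big)^{2l}\sum_{|S|=l}\Big\|\bigwedge_{i\in S}\xi_i\Big\|^2\leq(32e)^j\,\frac{j^{2l}}{l!^2}\leq(32e)^j\Big(\frac{ej}l\Big)^{2l}.
$$
Hence $\prod_{l\leq j}\max(1,\tau_l)\leq(32e^3)^j$, and $\tau_l\leq32e^3j^2/l^2$ for $l>j$. It follows that
$$
\sum_Am_A^{2/3}\leq e^j\prod_{l=1}^r\big(1+\tau_l^{2/3}\big)\leq C^j\exp\Big(C\sum_{l>j}(j/l)^{4/3}\Big)\leq C^j.
$$
Since $\sum_Am_A\leq(\max_Am_A)^{1/3}\sum_Am_A^{2/3}$, the lemma follows from (\ref{eq:mA}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $w=(w_{i,b})\in\C^{I\times[q]}$. In each basis of the $i$-th frame, add to the first vector the combination of the other vectors with coefficients $w_{i,b}$. Taking the tensor product and applying $U_i$, we get a polynomial map
$$
x_i(w)=x_i+\sum_bw_{i,b}x_{i,b}+O(\|w\|^2).
$$
Each $x_i(w)$ is a multiple of a vector in $U_iX$, and $\prod_{i\in I}\|x_i(w)\|^2\leq e^{\|w\|^2}$.

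Let $L_w:Q\to\C^N$ be the linear map with $L_wx_i=x_i(w)$, that is, $L_wy=\sum_i\langle y,\xi_i\rangle x_i(w)$. Extend the vectors of Lemma~\ref{lem:subspace} to an orthonormal basis $y_1,\dots,y_r$ of $Q$. Lemma~\ref{lem:rho}, applied to the normalized vectors $x_i(w)$, gives
\begin{equation}\label{eq:growth}
\rho_I\,\|L_wy_1\wedge\dots\wedge L_wy_r\|^2\leq e^{j+\|w\|^2}.
\end{equation}
Define
$$
M_wy=\sum_{i,b}w_{i,b}\langle y,\xi_i\rangle P_Ix_{i,b},\qquad \Phi(w)=M_wy_1\wedge\dots\wedge M_wy_j.
$$
For $\zeta\in\C$, the vector $L_{\zeta w}y_a$ has component $y_a+O(\zeta)$ in $Q$ and component $\zeta M_wy_a+O(\zeta^2)$ in $Q^\perp$. So the projection of $L_{\zeta w}y_1\wedge\dots\wedge L_{\zeta w}y_r$ onto the subspace $(\bigwedge^jQ^\perp)\wedge y_{j+1}\wedge\dots\wedge y_r$ is a polynomial in $\zeta$ of the form
$$
\zeta^j\,\Phi(w)\wedge y_{j+1}\wedge\dots\wedge y_r+O(\zeta^{j+1}).
$$
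Cauchy's estimate on the circle $|\zeta|=1$ and (\ref{eq:growth}) show that $\rho_I\|\Phi(w)\|^2\leq e^{2j}$ when $\|w\|^2=j$.

The map $\Phi$ is homogeneous of degree $j$. It depends only on the $j$ vectors $M_wy_a$, which lie in a space of dimension $J$. Thus $\Phi(w)=\Phi(\Pi w)$ for a projection $\Pi$ of rank at most $Jj$, and
$$
\rho_I\|\Phi(w)\|^2\leq e^{2j}\big(\|\Pi w\|^2/j\big)^j\qquad\text{for all }w.
$$
Now let $w$ be a standard Gaussian vector. Since $\EE\|\Pi w\|^{2j}\leq(Jj)_j\leq(Jj+j)^j$, we get
\begin{equation}\label{eq:upper}
\rho_I\,\EE\|\Phi(w)\|^2\leq e^{2j}(J+1)^j\leq(2Ke^2j)^j.
\end{equation}
On the other hand, expanding the wedge product gives
$$
\Phi(w)=\sum_{(S,b)}D_S\prod_{i\in S}w_{i,b(i)}\ \bigwedge_{i\in S}P_Ix_{i,b(i)}.
$$
The monomials in this sum are orthonormal for the Gaussian measure. Keeping only the good pairs, we obtain from (\ref{eq:good}) and Lemma~\ref{lem:subspace} that
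$$
\rho_I\,\EE\|\Phi(w)\|^2\geq\Big(\frac{c\,qN^2}{j^2}\Big)^j\Big(\frac jN\Big)^j=\Big(\frac{c\,d}j\Big)^j.
$$
Comparing with (\ref{eq:upper}) gives $d\leq Cj^2$.
\end{proof}

\subsection{Lower bounds on entanglement}
We use the following inequality, see \cite[Theorem~2.1(b)]{DMc} and also \cite{Bar}. If $T\in(\C^n)^{\otimes k}$, $t$ is a positive integer and $v_1,\dots,v_k$ are independent uniform unit vectors, then
\begin{equation}\label{eq:moment}
\|T\|_\sigma^{2t}\leq\binom{t+n-1}{t}^k\,\EE|\langle T,v_1\otimes\dots\otimes v_k\rangle|^{2t}.
\end{equation}

\begin{proposition}\label{prop:moment}
For Haar random $U$ and every integer $t\geq1$, we have
$$
\EE\,e^{t\Gamma}\leq(t+1)^d\prod_{s=0}^{t-1}\binom{N+s}s.
$$
\end{proposition}

\begin{proof}
For fixed $u_1,\dots,u_N\in X$, the vectors $x_i=U_iu_i$ are independent and uniform on the unit sphere. By (\ref{eq:step}), $\rho_{[N]}=\prod_{j=1}^N(N/j)Z_j$, where the $Z_j$ are independent, $Z_N=1$, and $Z_j$ has the beta distribution with parameters $(j,N-j)$. Therefore
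$$
\EE\,\rho_{[N]}^t=\prod_{j=1}^N\frac{N^t\,(j)_t}{j^t\,(N)_t}\leq\prod_{s=0}^{t-1}\prod_{j=1}^N\Big(1+\frac sj\Big)=\prod_{s=0}^{t-1}\binom{N+s}s.
$$
Now apply (\ref{eq:moment}) to $T_U$, average over $U$, and use $\binom{t+n-1}t\leq(t+1)^{n-1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exists}]
Take $t=\lceil\sqrt d\,\rceil\leq N$ and use $\binom{N+s}s\leq(N+1)^s$. Some $U$ then satisfies
$\Gamma\leq\big(\frac dt+\frac{t-1}2\big)\ln(N+1)\leq\frac32\sqrt d\,\ln(N+1)$.
\end{proof}

\begin{corollary}\label{cor:half}
Fix $n$ and $\eps>0$. For Haar random $U$, the probability that $\Gamma>(1+\eps)\sqrt{d/2}\,\ln(N)$ tends to $0$ as $p\to\infty$.
\end{corollary}

\begin{proof}
Take $t=\lceil\sqrt{2d}\,\rceil=N^{1/2+o(1)}$. Since $\binom{N+s}s\leq(2eN/s)^s$ for $1\leq s\leq N$, we have
$$
\ln\EE\,e^{t\Gamma}\leq d\ln(t+1)+\frac{t^2}2\ln(N/t)+O(t^2)=(1+o(1))\,d\ln(N).
$$
Apply Markov's inequality.
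\end{proof}

\section{Random identifications}\label{sec:random}

It remains to match Corollary~\ref{cor:half}. We start with all choices for most of the columns, and reveal the remaining columns one at a time. At each step we keep only those choices for which the new column increases the volume by more than usual. We must show that some choices survive. The scheme resembles the multiscale second moment method for branching random walks, see \cite{Kis}.

In this section $n$ and $0<\eps<\frac1{100}$ are fixed, $p$ is sufficiently large, and $U$ is Haar random. Put
$$
j_0=\lfloor N^{1-\eps}\rfloor,\qquad j_1=\lceil N^{1/2+\eps}\rceil,\qquad m=N-j_0,\qquad t=\sqrt{2(1-3\eps)d}.
$$
The index $j$ ranges over $j_1\leq j\leq j_0$, and all estimates are uniform in $j$. Note that
$$
t/j=o(1),\qquad t^2/j\geq N^\eps,\qquad d\ln(N)=o(j^2).
$$

Fix $u_0\in X$, and give $X^m$ the measure $\omega=\mu^{\otimes m}$. To $u\in X^m$ we associate the columns $x_i=U_iu_i$ for $i\leq m$, and $x_i=U_iu_0$ for $i>m$. Write $P_j(u)=P_{[N-j]}$. This projection depends only on $u$ and $U_1,\dots,U_{N-j}$. It has rank $j$ outside a null set, which we ignore. We say that two projections $P,P'$ of rank $j$ {\em overlap} if $\tr(PP')>\eps j$. We say that $u,u'\in X^m$ are {\em $j$-close} if the numbers $s_i=1-|\langle u_i,u_i'\rangle|^2$ satisfy $\sum_is_i\leq j\ln^2(N)$.

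\begin{lemma}\label{lem:pairs}
\begin{enumerate}
\item For each $u$, the set of $u'$ that are $j$-close to $u$ has $\omega$-measure at most $(j/N)^{(1-\eps)d}$.
\item With probability at least $1-e^{-j^2}$, the pairs $(u,u')$ that are not $j$-close, but for which $P_j(u)$ and $P_j(u')$ overlap, have $\omega\otimes\omega$-measure at most $e^{-j^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $L=j\ln^2(N)$. For a unit vector $v\in\C^n$, a uniform unit vector $v'$ and $0\leq z\leq1$, we have by \cite[Corollary~2.5]{DM} that
\begin{equation}\label{eq:cap}
\PP\big(1-|\langle v,v'\rangle|^2\leq z\big)=z^{n-1}.
\end{equation}

(1) If $s_i\leq z$, then the event in (\ref{eq:cap}) occurs in all $p$ factors. So $\PP(s_i\leq z)\leq z^q$, and $\EE e^{-\theta s_i}\leq q!/\theta^q\leq(q/\theta)^q$ for $\theta>0$. Markov's inequality with $\theta=qm/L$ bounds the measure by $(eL/m)^{qm}$. This suffices, because $qm=(1-o(1))d$ and $N/j\geq N^\eps$.

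(2) Two pairs of lines are unitarily equivalent if they make the same angle. So the probability that $P_j(u)$ and $P_j(u')$ overlap is a function $\varphi(s)$ of $s=(s_1,\dots,s_m)$. For the same reason, $\int\varphi(s)\prod_i\kappa_{\beta_i}(s_i)\,ds$ is the probability of an overlap in Proposition~\ref{prop:overlap}, with parameters $\beta_1,\dots,\beta_m,0,\dots,0$. Propositions~\ref{prop:angle} and~\ref{prop:overlap} give
\begin{align*}
2^{-m}\int_{\sum s_i>L}\varphi(s)\,ds&\leq\int_{\sum\beta_i>L/4}\ \int\varphi(s)\prod_i\kappa_{\beta_i}(s_i)\,ds\,d\beta\\
&\leq N^{3j^2}e^{-\eps j(L/4-j)}\leq e^{-5j^2},
\end{align*}
where $s$ and $\beta$ range over $[0,1]^m$.

Under $\omega\otimes\omega$ the $s_i$ are independent. By (\ref{eq:cap}), $z=1-s_i$ is a product of $p$ independent variables with densities at most $n-1$ on $[0,1]$. Its density is therefore at most $(n-1)^p\ln^{p-1}(1/z)/(p-1)!$, which has $L^2$ norm at most $(2n)^p$. By Cauchy--Schwarz and $\varphi^2\leq\varphi$, the expected measure of the set in (2) is at most
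$$
(2n)^{pm}\,2^{m/2}e^{-5j^2/2}\leq e^{-2j^2}.
$$
Markov's inequality finishes the proof.
\end{proof}

The next lemma describes one step. It boosts a second moment estimate by concentration of measure, a device that goes back to Frieze \cite{Fri}.

\begin{lemma}\label{lem:select}
Let $\nu$ be a probability measure on projections of rank $j$, such that two independent samples overlap with probability at most $e^{-t^2/j}$. Let $x$ be a uniform unit vector in $\C^N$. With probability at least $1-N^{-2}$,
$$
\nu\big\{P\ \big|\ N\|Px\|^2\geq j+(1-8\sqrt\eps)\,t\big\}\geq e^{-(1-2\eps)d/j}.
$$
\end{lemma}

\begin{proof}
Put $h=t^2/j$, and write $x=g/\|g\|$ for a standard Gaussian vector $g$. Let
$$
W(g)=\nu\{P\mid\|Pg\|^2\geq j+t\}.
$$
Each $\|Pg\|^2$ has density $z^{j-1}e^{-z}/(j-1)!$. Integrating over $[j+t,j+t+1]$ and using Stirling's formula gives $\EE W\geq e^{-(1+o(1))h/2}$.

Suppose that $P$ and $P'$ do not overlap, so that $\tr((P+P')^2)\leq2(1+\eps)j$. With $\theta=t/j=o(1)$, the probability that $\|Pg\|^2$ and $\|P'g\|^2$ are both at least $j+t$ is at most
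$$
e^{-2\theta(j+t)}\det\big({\rm Id}-\theta(P+P')\big)^{-1}\leq e^{-2\theta t+(1+\eps+o(1))\theta^2j}=e^{-(1-\eps-o(1))h}.
$$
Overlapping pairs contribute at most $e^{-h}$ to $\EE W^2$. Hence $\EE W^2\leq e^{-(1-\eps-o(1))h}$. By the Paley--Zygmund inequality, the set $A=\{g\mid W(g)\geq\frac12\EE W\}$ has probability at least $e^{-2\eps h}$. On $A$ we have $W\geq e^{-(1+\eps)h/2}\geq e^{-(1-2\eps)d/j}$.

In our normalization, Gaussian concentration \cite{Mau} states that
$$
\PP(A)\cdot\PP\big(\operatorname{dist}(g,A)\geq z\big)\leq e^{-z^2/2}.
$$
So, except with probability $e^{-2\eps h}$, there is a point $g_0\in A$ with $\|g-g_0\|\leq3\sqrt{\eps h}$. By the Chernoff bound, $\|g\|^2\leq N(1+\eps t/j)$ except with probability $e^{-\eps^2h/4}$. As $h\geq N^\eps$, these two probabilities add up to less than $N^{-2}$. Outside the two exceptional events, every $P$ counted by $W(g_0)$ satisfies
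$$
N\|Px\|^2\geq\frac{\big(\sqrt{j+t}-3\sqrt{\eps h}\,\big)^2}{1+\eps t/j}\geq j+(1-8\sqrt\eps)\,t.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Define decreasing subsets of $X^m$ by $Y_{j_0}=\{u\mid\rho_{[m]}\geq1/N\}$ and
$$
Y_{j-1}=\big\{u\in Y_j\ \big|\ N\|P_j(u)x_{N-j+1}\|^2\geq j+(1-8\sqrt\eps)\,t\big\},\qquad j_1<j\leq j_0.
$$
The set $Y_j$ depends only on $U_1,\dots,U_{N-j}$. We claim that with probability $1-o(1)$, we have
\begin{equation}\label{eq:survive}
\omega(Y_j)\geq\tfrac12\,(j/N)^{(1-2\eps)d}
\end{equation}
for all $j_1\leq j\leq j_0$.

For fixed $u$, the beta distributions in the proof of Proposition~\ref{prop:moment} give
$$
\EE\,\rho_{[m]}^{-1}=\prod_{l=j_0+1}^N\frac{l\,(N-1)}{N\,(l-1)}\leq\frac N{j_0}.
$$
So $u\notin Y_{j_0}$ with probability at most $1/j_0$, and $\omega(Y_{j_0})\geq\frac12$ with probability at least $1-2/j_0$.

Now let $j>j_1$. Condition on $U_1,\dots,U_{N-j}$, and suppose that (\ref{eq:survive}) and the event in Lemma~\ref{lem:pairs}(2) hold for this $j$. Let $\nu$ be the law of $P_j(u)$ when $u$ is drawn from $\omega$ conditioned on $Y_j$. By the two parts of Lemma~\ref{lem:pairs}, two independent samples overlap with probability at most
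$$
\frac{(j/N)^{(1-\eps)d}}{\omega(Y_j)}+\frac{e^{-j^2}}{\omega(Y_j)^2}\leq2(j/N)^{\eps d}+4N^{2d}e^{-j^2}\leq e^{-t^2/j}.
$$
The vector $x_{N-j+1}=U_{N-j+1}u_0$ does not depend on $u$, and it is still uniform after the conditioning. By Lemma~\ref{lem:select}, with probability at least $1-N^{-2}$,
$$
\omega(Y_{j-1})\geq e^{-(1-2\eps)d/j}\,\omega(Y_j)\geq\Big(\frac{j-1}j\Big)^{(1-2\eps)d}\omega(Y_j).
$$
This is (\ref{eq:survive}) for $j-1$. A union bound over the fewer than $N$ steps proves the claim.

In particular, $Y_{j_1}$ is nonempty with probability $1-o(1)$. For $u\in Y_{j_1}$, Lemma~\ref{lem:rho} and (\ref{eq:step}) give
\begin{align*}
\Gamma\geq\ln\rho_{[N-j_1]}&\geq-\ln(N)+\sum_{j=j_1+1}^{j_0}\ln\Big(1+\frac{(1-8\sqrt\eps)\,t}j\Big)\\
&=(1-8\sqrt\eps)\big(\tfrac12-2\eps+o(1)\big)\sqrt{2(1-3\eps)d}\,\ln(N).
\end{align*}
Since $\eps$ can be taken arbitrarily small, this and Corollary~\ref{cor:half} show that $\Gamma/(\sqrt{d/2}\,\ln(N))$ tends to $1$ in probability. The theorem follows, because $\Gamma=\Delta(U)\ln(2)$, $d=(n-1)k$ and $\ln(k)=(1+o(1))\ln(N)$.
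\end{proof}

\end{document}
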